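# Exact Limits for Sampled-Data Observers with a Generalized Output Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Ahmed-Ali and Giri obtain a sampled-data observer from a continuous-time one under two hypotheses: an exponential Input-to-Output Stability estimate, and a one-sided inequality for an output predictor with a free gain. Whenever their theorem restricts the sampling period, we compute in closed form the limits on the sampling period, the convergence rate and the noise gain that these hypotheses can guarantee. Their observer works up to all three limits, and on one planar plant no estimator of any kind goes beyond them. We also eliminate the predictor gain from the hypotheses when the error measure is quadratic, the plant is $C^1$ with a closed input set, and the range of the output map lies in no half-space. This leads to a class defined by two inequalities on the plant alone, for which the same observer structure is again optimal in the worst case.

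## 1. Introduction

Observers are usually designed in continuous time and then supplied with sampled measurements. Something must replace the missing output between samples. One may hold the last innovation [13], let it decay exponentially [1], or integrate a model of the output and reset it at each sample [9]. Bounds on the admissible sampling period have been obtained by small-gain arguments [9], hybrid Lyapunov functions [11,12] and matrix inequalities [6,13].

Karafyllis, Ahmed-Ali and Giri [8] noticed that the three devices are instances of one predictor with a state-dependent gain $K$. Their Assumption (H) combines an Input-to-Output Stability (IOS) estimate with a one-sided inequality, which limits the growth of the prediction error but not its decay. They derive a sampling period, a convergence rate and a noise gain, and they ask whether (H) can be relaxed.

All these bounds are sufficient conditions for particular observers. Limits that apply to every estimator have been studied in other settings, such as the preservation of observability under sampling [2] and local reconstruction from finitely many noisy samples [4]. We know of no such limit under (H), and of no general criterion for the existence of $K$. The present work establishes the following facts.

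(i) Whenever the sampling condition of [8] is restrictive, the optimal worst-case period, rate and noise gain under (H) have closed forms. The optimal period can exceed that of [8] by an arbitrarily large factor.

(ii) The observer of [8] is optimal in all three respects. Unlimited memory, and even access to future samples, give no improvement in the worst case.

(iii) For quadratic error measures, and under the regularity and range conditions of Theorem 2.3, the existence of $K$ is equivalent to an inequality on pairs of plant states, up to an arbitrarily small change of constants. The observer gain can be eliminated in the same way. The resulting class of plants also has exact limits.

(iv) The one-sided inequality cannot be dropped, even for an analytic, globally Lipschitz plant without inputs.

Fact (iii) adapts the averaging argument behind the monotone extension theorems of Minty [10] and Debrunner and Flor [5]. To obtain smooth gains, we combine it with the projection lemma [7] and with a partition of unity, as in [3]. The lower bounds use the standard device of two trajectories that produce the same data.

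Section 2 states the results, Section 3 presents three examples, and Section 4 contains the proofs. Section 5 lists what remains open.

**Notation:**

* $\Re_+=[0,+\infty)$, $|x|$ is the Euclidean norm and $x'$ is the transpose.
* $K_\infty$ is the class of continuous, increasing, unbounded functions on $\Re_+$ that vanish at zero.
* A schedule of diameter at most $T$ is a sequence $0=t_0<t_1<\dots$ with $t_k\to+\infty$ and $t_{k+1}-t_k\le T$.
* Signals are measurable and locally bounded. Differential relations hold almost everywhere.

## 2. Main Results

The setting is that of [8]. The plant is forward complete and is given by

$$\dot x=f(x,u),\qquad y(t_k)=h(x(t_k))+\xi(t_k), \tag{2.1}$$

where $x\in\Re^n$, $u\in U\subseteq\Re^m$ is a known input, $h:\Re^n\to\Re^p$ is smooth and $\xi$ is the noise. Put $h_f(x,u)=\nabla h(x)f(x,u)$. The observer is

$$\dot z=f(z,u)+g(z,w,u)(w-h(z)), \tag{2.2}$$

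$$\dot w=h_f(z,u)-K(z,w,u)(w-h(z))\ \text{ on }[t_k,t_{k+1}),\qquad w(t_k)=y(t_k). \tag{2.3}$$

The maps $f,g,K$ are continuous, and on bounded sets they are Lipschitz in the arguments other than $u$. The hypothesis of [8] is the following.

**(H)** *There are continuous functions $V,W\ge0$, a function $a\in K_\infty$ with $a(|z-x|)\le V(z,x)$, and constants $\omega>0$, $\gamma,L\ge0$, $q\in\Re$ with two properties. First, for all $x,z,w,u$,*

$$(w-h(x))'\big(h_f(z,u)-K(z,w,u)(w-h(z))-h_f(x,u)\big)\le LV(z,x)+q|w-h(x)|^2. \tag{2.4}$$

*Second, for all signals $u,w$, the solutions of (2.1), (2.2) exist on $\Re_+$ and satisfy*

$$V(z(t),x(t))\le e^{-\omega t}W(z(0),x(0))+\gamma\sup_{0\le s\le t}e^{-\omega(t-s)}|w(s)-h(x(s))|^2. \tag{2.5}$$

Theorem 2.1 of [8] gives exponential convergence when

$$2\gamma L\int_0^Te^{2qs}ds<1. \tag{2.6}$$

This holds for every $T$ unless

$$\gamma>0,\qquad L>0,\qquad \lambda:=2(q+\gamma L)>0, \tag{2.7}$$

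so we assume (2.7). Put $\nu=2q+\omega$ and $J(s)=\int_0^se^{\nu\tau}d\tau$. Since $\nu+2\gamma L>0$, there is a unique $T_1>0$ with $2\gamma LJ(T_1)=1$. Define

$$T^*=\Big(1+\frac\omega\lambda\Big)T_1,\qquad \sigma^*(T)=\min\Big\{\omega,\ \lambda\Big(\frac{T^*}T-1\Big)\Big\},\qquad \Gamma^*(T)=\frac1{2L\,J\big(T_1(1-T/T^*)\big)}, \tag{2.8}$$

the last quantity for $T<T^*$ only.

**Theorem 2.1:** *Assume (H) and (2.7). Let $0<T<T^*$ and $0<\sigma<\sigma^*(T)$. There is $\Omega>0$ such that, for every schedule of diameter at most $T$ and all $u,\xi$, the solutions of (2.1)–(2.3) exist on $\Re_+$ and satisfy*

$$V(z(t),x(t))\le\Omega e^{-\sigma t}W(z(0),x(0))+\Gamma^*(T)\sup_{0\le s\le t}|\xi(s)|^2. \tag{2.9}$$

An *estimator* is any rule that assigns a function $\hat x:\Re_+\to\Re^n$ to the schedule, the input and the whole sequence of samples. It may depend on the plant and need not be causal.

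**Theorem 2.2:** *Let $\omega>0$ and let $\gamma,L,q$ satisfy (2.7). There is a polynomial plant with $n=2$ and one linear output that satisfies (H) with these constants and has the following properties, for every schedule $t_k=kT$ and every estimator.*

*(a) If $\sigma\ge0$ and $\sigma>\sigma^*(T)$, then some input and initial state give, with $\xi=0$,*

$$\limsup_{t\to+\infty}e^{\sigma t}V(\hat x(t),x(t))>0.$$

*(b) If $T<T^*$ and $\Gamma<\Gamma^*(T)$, then some input, initial state and noise with $|\xi|\le1$ give*

$$\limsup_{t\to+\infty}V(\hat x(t),x(t))>\Gamma.$$

On this plant no estimator has a positive exponential rate at $T=T^*$, and none converges for $T>T^*$. Three consequences of (2.8) are worth recording.

* As $\omega\to0$, $T^*$ tends to the bound in (2.6). Hence (2.6) is the best condition that does not involve $\omega$. As $\omega\to+\infty$, however, $T^*\sim\lambda^{-1}\ln\omega$.
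* The limit $\sigma^*(T)$ equals the continuous-time rate $\omega$ exactly when $T\le T_1$.
* We have $\Gamma^*(T)=\gamma(1+\lambda T+O(T^2))$. The increased sensitivity to noise remarked on in [8] is therefore unavoidable in the worst case.

We turn to the existence of the gains. Let $V(z,x)=(z-x)'P(z-x)$, with $P$ symmetric and positive definite. Setting $w=h(z)$ in (2.4) gives a necessary condition in which $K$ does not appear:

$$(h(z)-h(x))'\big(h_f(z,u)-h_f(x,u)\big)\le LV(z,x)+q|h(z)-h(x)|^2. \tag{2.10}$$

The corresponding condition for $g$ is an incremental detectability inequality (see [14,15] for related notions):

$$2(z-x)'P\big(f(z,u)-f(x,u)\big)\le-\omega V(z,x)+\rho|h(z)-h(x)|^2. \tag{2.11}$$

Both inequalities are required for all $z,x,u$.

**Theorem 2.3:** *Let $U$ be closed, let $\partial f/\partial x$ exist and be continuous, let $V$ be quadratic as above, and let $\varepsilon>0$.*

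*(a) Suppose that (2.10) holds with $L\ge0$ and that the convex hull of $h(\Re^n)$ is $\Re^p$. Then some smooth $K$ satisfies (2.4) with the constants $L+\varepsilon$ and $q+\varepsilon$.*

*(b) Suppose that (2.11) holds with $\rho\ge0$. Then some smooth $g$ satisfies, for all $x,z,w,u$,*

$$2(z-x)'P\big(f(z,u)+g(z,w,u)(w-h(z))-f(x,u)\big)\le-(\omega-\varepsilon)V(z,x)+(\rho+\varepsilon)|w-h(x)|^2.$$

The range condition in (a) cannot be omitted. For $f(x)=-x^5(1+x^2)$ and $h(x)=\arctan x$, inequality (2.10) holds with $L=q=0$. Yet for $w=2$ and fixed $z$, the left side of (2.4) grows like $x^5$ as $x\to+\infty$, whatever $K$ is.

Theorem 2.3 suggests a hypothesis that mentions no observer.

**(A)** *The set $U$ is closed, $\partial f/\partial x$ is continuous, the convex hull of $h(\Re^n)$ is $\Re^p$, and (2.10), (2.11) hold for a common $P$, with $\omega,\rho,L>0$ and $q\omega+L\rho>0$.*

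No global Lipschitz bound is imposed, and $h$ may be nonlinear. The inequality $q\omega+L\rho>0$ plays the role of (2.7). Define

$$\begin{bmatrix}v(s)\\ \eta(s)\end{bmatrix}=e^{sM}\begin{bmatrix}1\\0\end{bmatrix},\qquad M=\begin{bmatrix}-\omega&\rho\\2L&2q\end{bmatrix}. \tag{2.12}$$

Under (A), the three limits are redefined by

$$v(T^*)=1,\quad T^*>0,\qquad\sigma^*(T)=-\frac{\ln v(T)}T,\qquad\Gamma^*(T)=\frac{v(s_T)}{\eta(s_T)}, \tag{2.13}$$

where, for $T<T^*$, $s_T>0$ solves $v(s_T+T)=v(s_T)$. Section 4 shows that $T^*$ and $s_T$ exist and are unique.

**Theorem 2.4:** *Fix $\omega,\rho,L,q$ as in (A) and use (2.13).*

*(i) Let $0<T<T^*$, $0<\sigma<\sigma^*(T)$ and $\Gamma>\Gamma^*(T)$. Every plant satisfying (A) has smooth gains $g,K$ such that, for every schedule of diameter at most $T$ and all $u,\xi$, the solutions of (2.1)–(2.3) exist on $\Re_+$ and satisfy*

$$V(z(t),x(t))\le e^{-\sigma t}V(z(0),x(0))+\Gamma\sup_{0\le s\le t}|\xi(s)|^2.$$

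*(ii) Given $(T,\sigma)$ as in Theorem 2.2(a), or $(T,\Gamma)$ as in Theorem 2.2(b), there is a plant satisfying (A) on which the corresponding conclusion holds for every estimator. This plant is smooth and globally Lipschitz, has no inputs, and has three states and two linear outputs.*

## 3. Illustrative Examples

Throughout this section, $e=z-x$ and $\tilde w=w-h(x)$.

**Example 3.1 (the plant of Theorem 2.2):** Let $U=\Re\times\Re_+$, $h(x)=x_1$ and

$$\dot x_1=(q-Lu_1^2)x_1+2Lu_1x_2, \tag{3.1}$$

$$\dot x_2=-\tfrac\omega2x_2+u_2(\sqrt\gamma\,x_1-x_2). \tag{3.2}$$

The input can make the output grow as fast as (2.4) allows, store its peak in $x_2$, and erase the output just before the next sample.

We verify (H). Put $\ell=|\nu|+1$ and $c=(2L+\ell/\gamma)^{-1}$, and choose

$$g=(\ell,\sqrt\gamma\,u_2)',\qquad K=Lu_1^2-q,\qquad V=\max\{ce_1^2,e_2^2\},\qquad W=ce_1^2+e_2^2.$$

The left side of (2.4) equals $q\tilde w^2+Le_2^2-L(e_2-u_1\tilde w)^2$, so (2.4) holds. The error equations give

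$$\frac d{dt}(e^{\omega t}e_2^2)\le u_2e^{\omega t}(\gamma\tilde w^2-e_2^2),\qquad \frac d{dt}(e^{\omega t}e_1^2)\le e^{\omega t}\big((\nu-\ell)e_1^2+2Le_2^2+\ell\tilde w^2\big).$$

Let $B(t)=e_2(0)^2+\gamma\sup_{s\le t}e^{\omega s}\tilde w(s)^2$. The first inequality yields $e^{\omega t}e_2^2\le B(t)$. Since $\nu-\ell\le-1$, the second then yields $e^{\omega t}e_1^2\le e_1(0)^2+B(t)/c$. These two bounds prove (2.5).

**Example 3.2 (the earlier predictors are not optimal):** Identify $\Re^2$ with the complex plane and take $\dot x=(1+iu)x$, $u\in\Re$, $h(x)=x$, $g=2$. For $V=W=|e|^2$ we have $\dot V\le-V+4|\tilde w|^2$, which gives (2.5) with $\omega=1/2$ and $\gamma=8$. The gain $K=-(1+iu)$ satisfies (2.4) with $q=1$ and arbitrarily small $L>0$, so every $T$ is allowed.

For the same $g$, each predictor of [1,9,13] produces the noise-free innovation $w-z=-\exp(-\beta(t-t_k))e(t_k)$, with a constant $\beta\ge0$. For constant $u$, the error is multiplied over one period by

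$$e^{(1+iu)T}\Big(1-2\int_0^Te^{-(1+\beta+iu)s}ds\Big).$$

Its modulus tends to $e^T>1$ as $u\to+\infty$. Thus, at every sampling period, each of these observers diverges for some input.

**Example 3.3 (inequality (2.4) cannot be dropped):** Let $\varphi(s)=\frac\pi2\cos^2s$ and

$$f(x)=\Big(\sqrt{1+x_3^2},\,0,\,0\Big)',\qquad h(x)=\big(x_1,\ x_2-\varphi(x_1)\sin x_2,\ x_3\big)',\qquad g=I.$$

Both $f$ and $h$ are analytic and globally Lipschitz. The errors satisfy

$$\tfrac d{dt}|e_3|\le-|e_3|+|\tilde w|,\qquad\tfrac d{dt}|e_1|\le-|e_1|+|e_3|+|\tilde w|,$$

$$\tfrac d{dt}|e_2|\le(\varphi(x_1)-1)|e_2|+\tfrac\pi2|e_1|+|\tilde w|.$$

Since $\dot x_1$ is constant and at least $1$, we have $\int_s^t\varphi(x_1)\le\frac\pi4(t-s+1)$. Each stage of this cascade therefore decays at a rate of at least $1-\pi/4>1/5$. Hence (2.5) holds with $V=|e|^2$, $\omega=2/5$, and suitable $W,\gamma$.

Given $T>0$, choose $x_3$ so that $T\sqrt{1+x_3^2}$ is a multiple of $\pi$. The initial states $(0,\pm\pi/2,x_3)$ produce identical samples at the times $kT$, and their solutions stay at distance $\pi$. So no estimator converges, at any sampling period.

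## 4. Proofs of Main Results

We first put the two sets of limits in a common form. Under (H) and (2.7), define

$$v(s)=\max\{e^{-\omega s},e^{\lambda(s-T^*)}\},\qquad\eta(s)=2LJ(\min\{s,T_1\})\,v(s). \tag{4.1}$$

The two exponentials cross at $T_1$. We have $\gamma\eta\le v$, with equality for $s\ge T_1$. For this pair, (2.13) reduces to (2.8), with $s_T=T_1(1-T/T^*)$.

Both pairs, (4.1) and (2.12), have the following properties.

* $v(0)=1$, $\eta(0)=0$ and $\dot\eta=2Lv+2q\eta$.
* $e^{\omega s}v(s)$ is nondecreasing.
* $v$ is log-convex. It first decreases strictly and then increases strictly to $+\infty$.
* $\eta/v$ is nondecreasing, and it increases strictly while $v$ decreases.

For (4.1), use $\dot J=1+\nu J$. For (2.12), $e^{sM}$ is entrywise nonnegative, and the eigenvalues of $M$ satisfy $\lambda_-<-\omega<0<\lambda_+$. Hence $v$ is a positive combination of $e^{\lambda_\pm s}$. The ratio $\eta/v$ solves an autonomous scalar Riccati equation with initial slope $2L$, so it increases strictly.

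It follows that $T^*$ and $s_T$ are the unique positive zeros of $v(s)-1$ and $v(s+T)-v(s)$, and that these functions change sign there. In particular, the three limits depend continuously on the constants. For $0\le\tau\le T<T^*$, log-convexity gives

$$v(\tau)\le e^{-\sigma^*(T)\tau},\qquad v(s_T+\tau)\le v(s_T). \tag{4.2}$$

**Proof of Theorem 2.1:** By causality we may assume that $\bar\xi=\sup|\xi|$ is finite and prove (2.9) with $\bar\xi$ in place of the running supremum. Write $E=|w-h(x)|^2$, $V=V(z,x)$ and $W_0=W(z(0),x(0))$. We work on the maximal interval of existence, where (2.5) applies after truncating $w$. By (2.4),

$$\dot E\le2qE+2LV\ \text{ between samples},\qquad E(t_k)\le\bar\xi^2. \tag{4.3}$$

Since $\sigma<\sigma^*(T)$, there is $c>0$ such that

$$c\big(e^{-\sigma\tau}-e^{-\sigma^*(T)\tau}\big)\ge2\gamma L\big(e^{(\lambda+1)\tau}-e^{-\omega\tau}\big)\quad\text{for }0\le\tau\le T. \tag{4.4}$$

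For $t=t_k+\tau\in[t_k,t_{k+1})$, define

$$S(t)=\bar\xi^2\frac{\eta(s_T+\tau)}{\eta(s_T)}+cW_0e^{-\sigma t_k}\eta(\tau)+2LW_0e^{-\omega t_k+(\lambda+1)\tau},$$

$$R(t)=\bar\xi^2\frac{v(s_T+\tau)}{\eta(s_T)}+cW_0e^{-\sigma t_k}v(\tau)+2\gamma LW_0e^{-\omega t_k+(\lambda+1)\tau}.$$

Term-by-term inspection gives

$$S(t_k)\ge\bar\xi^2,\qquad\gamma S\le R,\qquad\dot S\ge2qS+2L(R+W_0e^{-\omega t}). \tag{4.5}$$

The function $e^{\omega t}R(t)$ is nondecreasing between samples. By (4.2), (4.4) and $\sigma<\omega$, its jumps at the samples are nonnegative. It is therefore nondecreasing on $\Re_+$.

Let $D(t)=\sup_{s\le t}\max\{E(s)-S(s),0\}$. For $s\le t$,

$$\gamma e^{-\omega(t-s)}E(s)\le e^{-\omega(t-s)}R(s)+\gamma D(t)\le R(t)+\gamma D(t).$$

Thus (2.5) gives $V\le W_0e^{-\omega t}+R+\gamma D$. By (4.3) and (4.5), $E-S$ is nonpositive at each sample, and between samples

$$\frac d{dt}(E-S)\le2q(E-S)+2\gamma LD.$$

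Consequently $D(t)\le2\gamma Le^{2|q|T}\int_0^tD(s)ds$, and Gronwall's lemma gives $D=0$.

We have shown that $E\le S$ and $V\le W_0e^{-\omega t}+R$. These bounds exclude finite escape of $(z,w)$. By (4.2), the second one implies (2.9) with $\Omega=1+e^{\sigma T}(c+2\gamma Le^{(\lambda+1)T})$. ◁

The lower bounds use periodic curves that follow $(v,\eta)$ for almost a whole period. For either pair, put $r_0=\sqrt{\eta/v}$ and $b_0=\omega+\dot v/v\ge0$. With $\nu=2q+\omega$, the functions $(r,b)=(r_0,b_0)$ give equality in

$$2r\dot r\le2L+(\nu-b)r^2. \tag{4.6}$$

**Lemma 4.1:** *Let $(T,\sigma)$ or $(T,\Gamma)$ be as in case (a) or (b) of Theorem 2.2, for either pair $(v,\eta)$. There are $T$-periodic functions $r,b\ge0$ satisfying (4.6), with $r$ Lipschitz and $b$ bounded, such that whenever $b(t)>0$ we have $r(t)=r_0(s)$ and $b(t)\le b_0(s)$ for some $s$. Moreover, with $\mu=\exp\int_0^T(b-\omega)dt$:*

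* *in case (a), $r(0)=0$ and $e^{-\sigma T}\le\mu\le1$;*
* *in case (b), $r(0)>0$, $r(0)^{-2}>\Gamma$ and $\mu=1$.*

**Proof:** Let $\delta>0$ be small. In case (a), let $r$ rise linearly from $0$ to $r_0(\delta^2)=O(\delta)$ on $[0,\delta]$. On $[\delta,T-\delta]$, set $(r,b)(t)=(r_0,b_0)(t-\delta+\delta^2)$. On $[T-\delta,T]$, let $r$ fall linearly to $0$. Take $b=0$ on both linear pieces.

On the first piece, the left side of (4.6) is $O(\delta)$ and the right side is $2L+O(\delta^2)$. On the last piece, $2\dot r\le-|\nu|r$ for small $\delta$. So (4.6) holds. As $\delta\to0$, $\mu$ tends to $v(T)>e^{-\sigma T}$.

In case (b), choose $s$ slightly larger than $s_T$, so that

$$r_0(s)^{-2}>\Gamma,\qquad v(s+T)>v(s),\qquad r_0(s+T)>r_0(s).$$

Set $(r,b)(t)=(r_0,b_0)(s+t)$ on $[0,T-\delta]$. Then let $r$ fall linearly to $r_0(s)$, with $b=0$. Again (4.6) holds for small $\delta$, and $\mu$ tends to $v(s+T)/v(s)>1$.

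In either case, if $\mu>1$, multiply $b$ by the constant in $(0,1)$ that makes $\mu=1$. This preserves the other properties. ◁

Given such functions, define

$$x_2(t)=\exp\Big(\frac12\int_0^t(b-\omega)ds\Big),\quad x_1=rx_2,\quad\psi=\frac{2\dot r+(b-\nu)r}{2L},\quad u_1=\frac\psi{1+\sqrt{1-r\psi}}. \tag{4.7}$$

Inequality (4.6) says that $r\psi\le1$, so $u_1$ is well defined, bounded and periodic. We have $2u_1-ru_1^2=\psi$ and $\dot x_1-qx_1=L\psi x_2$. Hence $x$ is a bounded function that satisfies (3.1), and $x_2(kT)^2=\mu^k$.

**Proof of Theorem 2.2:** Use the plant of Example 3.1. By continuity, the hypothesis of (a) or (b) remains true when $\gamma$ is replaced by a slightly smaller $\tilde\gamma$. Apply Lemma 4.1 and (4.7) to the pair (4.1) formed with $\tilde\gamma$. Wherever $b>0$ we have $r=\tilde\gamma^{-1/2}$. Therefore (3.2) holds with the bounded nonnegative input

$$u_2=\frac b{2(\sqrt{\gamma/\tilde\gamma}-1)}.$$

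The plant is linear in the state, so every multiple of $x$ is a solution for the same input.

In case (a), the solutions $\pm x$ both have zero samples. In case (b), divide $x$ by $r(0)$, so that $x_1(kT)=1$ and $x_2(kT)^2=r(0)^{-2}$. The solutions $\pm x$ with the noises $\mp1$ then both have zero samples.

In each case the estimator returns the same $\hat x$ for the two solutions, and

$$\max_\pm V(\hat x,\pm x)\ge\max_\pm(\hat x_2\mp x_2)^2\ge x_2^2.$$

One of the two signs realizes this bound at infinitely many times $kT$. The conclusions follow from $e^{\sigma kT}\mu^k\ge1$ and $r(0)^{-2}>\Gamma$, respectively. ◁

**Proof of Theorem 2.3:** After a linear change of coordinates, $P=I$. Put $\iota(x)=(x,h(x))$ and write $d=(d_z,d_w)\in\Re^n\times\Re^p$. We treat the two parts together, with the following choices.

* For (a): $\Pi d=d_w$, $F=h_f$, $Q(d)=L|d_z|^2+q|d_w|^2$.
* For (b): $\Pi d=d_z$, $F=2f$, $Q(d)=-\omega|d_z|^2+\rho|d_w|^2$.

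In both cases $Q\ge0$ on $\ker\Pi$, the convex hull of $\Pi\iota(\Re^n)$ is the whole range of $\Pi$, and the hypothesis reads

$$\big(\Pi(\iota(z)-\iota(x))\big)'\big(F(z,u)-F(x,u)\big)\le Q(\iota(z)-\iota(x)). \tag{4.8}$$

We seek a smooth matrix function $G(z,w,u)$ such that, for all $x$ and with $d=(z,w)-\iota(x)$,

$$(\Pi d)'\big(F(z,u)+G\,(w-h(z))-F(x,u)\big)\le Q(d)+\varepsilon|d|^2. \tag{4.9}$$

Then $K=-G$ proves (a) and $g=G/2$ proves (b).

Inequality (4.9) is affine in $G$, and $U$ is closed. By a smooth partition of unity, it suffices to find, for each point $(z_0,w_0,u_0)$, a constant matrix $G$ that works on a neighborhood of that point for all $x$.

*Step 1: distant states.* Fix a compact neighborhood $\mathcal N$ of the point in $\Re^{n+p}\times U$. Choose finitely many states $a_j$ such that, throughout $\mathcal N$, $\Pi(z,w)$ lies in the interior of the convex hull of the points $\Pi\iota(a_j)$. With $d_j=\iota(a_j)-\iota(x)$, we can write $\Pi d=\sum\theta_j\Pi d_j$ for convex weights $\theta_j$. The differences $d_j-d$ are bounded independently of $x$. For vectors $\phi$ in a bounded set, (4.8) gives

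$$(\Pi d)'(\phi-F(x,u))\le\sum_j\theta_j\Big(Q(d_j)+(\Pi d_j)'(\phi-F(a_j,u))\Big)\le Q(d)+C(1+|d|),$$

with $C$ uniform on $\mathcal N$. Since $|d|\ge|z-x|$, every constant matrix $G$ satisfies (4.9) on $\mathcal N$ for all $x$ outside some ball.

*Step 2: the case $w_0\ne h(z_0)$.* We claim that one vector $\phi$ satisfies

$$(\Pi d)'(\phi-F(x,u_0))\le Q(d),\qquad d=(z_0,w_0)-\iota(x), \tag{4.10}$$

for all $x$. Take finitely many states, with corresponding values $d_i$ and $F_i$. If their constraints were inconsistent, Farkas' lemma would give convex weights with

$$\sum\theta_i\Pi d_i=0,\qquad\sum\theta_i\big((\Pi d_i)'F_i+Q(d_i)\big)<0. \tag{4.11}$$

By (4.8), $(\Pi(d_j-d_i))'(F_i-F_j)\le Q(d_j-d_i)$. Multiplying by $\theta_i\theta_j/2$ and summing yields

$$-\sum\theta_i(\Pi d_i)'F_i\le\sum\theta_iQ(d_i)-Q\Big(\sum\theta_id_i\Big)\le\sum\theta_iQ(d_i),$$

because $\sum\theta_id_i\in\ker\Pi$. This contradicts (4.11).

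The constraints from the states $a_j$ confine $\phi$ to a compact set, since $0$ is interior to the convex hull of their normals. The claim follows from the finite intersection property.

Choose $G$ with $G(w_0-h(z_0))=\phi-F(z_0,u_0)$. At the base point $d$ never vanishes, so (4.9) is strict for every $x$. By compactness, it persists on a neighborhood for all $x$ in the closed ball of Step 1. Step 1 covers the other states.

*Step 3: the case $w_0=h(z_0)$.* We use the projection lemma [7, Lemma 3.1]: if a quadratic form $\Psi$ is negative definite on $\ker M_1$ and on $\ker M_2$, then $\Psi(d)+(M_1d)'GM_2d$ is negative definite for some matrix $G$. Take

$$\Psi(d)=(\Pi d)'\frac{\partial F}{\partial x}(z_0,u_0)d_z-Q(d)-\varepsilon|d|^2,\qquad M_1=\Pi,\qquad M_2d=d_w-\nabla h(z_0)d_z.$$

Negativity on $\ker M_1$ follows from $Q\ge0$ there. Negativity on $\ker M_2$ follows by linearizing (4.8) at $z=x=z_0$. Let $G$ be the matrix given by the lemma.

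As $(x,z,u)\to(z_0,z_0,u_0)$,

$$w-h(z)=M_2d+o(|d_z|),\qquad F(z,u)-F(x,u)=\frac{\partial F}{\partial x}(z_0,u_0)d_z+o(|d_z|).$$

Hence (4.9) holds near the base point for all $x$ in some open ball around $z_0$. The states not covered by this ball or by Step 1 lie in a compact set that excludes $z_0$. For them, (4.9) is strict at the base point by (4.8), so it persists on a neighborhood. ◁

**Proof of Theorem 2.4:** *(i)* By continuity, the strict inequalities on $T,\sigma,\Gamma$ remain true for the constants $\omega-\varepsilon$, $\rho+\varepsilon$, $L+\varepsilon$, $q+\varepsilon$ when $\varepsilon$ is small. We use these constants from now on, together with the gains of Theorem 2.3.

With $V,E,\bar\xi$ as before, $\frac d{dt}(V,E)'\le M(V,E)'$ componentwise between samples. Since $e^{\tau M}$ is nonnegative, there is no finite escape, and

$$V(t_k+\tau)\le v(\tau)V(t_k)+\alpha(\tau)\bar\xi^2,$$

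where $(v,\alpha)$ is the first row of $e^{\tau M}$. By (4.2),

$$v(\tau)v(s_T)+\alpha(\tau)\eta(s_T)=v(s_T+\tau)\le v(s_T),$$

so $\alpha(\tau)\le\Gamma^*(T)(1-v(\tau))$. Therefore

$$V(t_k+\tau)-\Gamma^*(T)\bar\xi^2\le v(\tau)\big(V(t_k)-\Gamma^*(T)\bar\xi^2\big).$$

Iterating and using $v(\tau)\le e^{-\sigma\tau}$ proves (i).

*(ii)* Choose $\tilde\omega>\omega$, $\tilde\rho<\rho$, $\tilde L<L$ and $\tilde q<q$ so close to the given constants that the hypothesis of (a) or (b) remains true. Apply Lemma 4.1 and (4.7) to the pair (2.12) formed with these constants. Here $b_0=\tilde\rho r_0^2$, so $0\le b\le\tilde\rho r^2$. With $u_2=r-\sqrt{r^2-b/\tilde\rho}$, we have

$$2\dot x_2=-\tilde\omega x_2+\tilde\rho(2u_2x_1-u_2^2x_2).$$

Together with (3.1), written with $\tilde q,\tilde L$, this is a linear system $\dot x=A(t)x$ with a bounded $T$-periodic matrix. Completing squares gives, for all $\zeta\in\Re^2$,

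$$\zeta_1(A\zeta)_1\le\tilde q\zeta_1^2+\tilde L\zeta_2^2,\qquad2\zeta_2(A\zeta)_2\le\tilde\rho\zeta_1^2-\tilde\omega\zeta_2^2.$$

For $P_0=\mathrm{diag}(c,1)$ with $c>0$ small, there is thus $\kappa>0$ such that

$$\zeta_1(A\zeta)_1\le L\zeta'P_0\zeta+q\zeta_1^2-\kappa|\zeta|^2,\qquad2\zeta'P_0A\zeta\le-\omega\zeta'P_0\zeta+\rho\zeta_1^2-\kappa|\zeta|^2. \tag{4.12}$$

These inequalities are preserved by averaging $A$. They also survive uniformly small perturbations of $A$, with a smaller $\kappa$.

We next make $A$ smooth without changing the solution at the times $kT$. Let $A_1$ be a mollification of $A$, and let $X,Y$ be the principal fundamental matrices of $A,A_1$. The matrix $\Delta=Y(T)^{-1}X(T)-I$ can be made arbitrarily small, while $Y$ and $Y^{-1}$ stay bounded on $[0,T]$. Fix a smooth function $\vartheta$ that equals $0$ near $0$ and $1$ near $T$. Then $Y(I+\vartheta\Delta)$ is the principal fundamental matrix of

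$$A_2=A_1+\dot\vartheta\,Y\Delta(I+\vartheta\Delta)^{-1}Y^{-1}.$$

The periodic extension of $A_2$ is smooth, has the monodromy matrix $X(T)$, and satisfies (4.12) with a positive margin. Let $x(t)$ now denote its solution with the same initial value, which is bounded.

Finally, we replace time by a state. Take a smooth, compactly supported $\chi:\Re_+\to[0,1]$ that equals $1$ on $[0,\sup_t|x(t)|]$. Letting $\chi$ vary slowly in $\ln s$ makes $\sup_s|s\,d\chi/ds|$ as small as we wish. Consider the plant

$$\dot x=A_2(0)x+\chi(|x|)\big(A_2(x_3)-A_2(0)\big)x,\qquad\dot x_3=1,\qquad h=(x_1,Nx_3)',$$

where $x\in\Re^2$. The Jacobian of the first equation with respect to $x$ is uniformly close to a convex combination of values of $A_2$. It therefore satisfies (4.12) with a positive margin. The derivative with respect to $x_3$ is bounded. In particular, the plant is globally Lipschitz.

Since $q\omega+L\rho>0$, there is $\theta>0$ with $q+L\theta>0$ and $\rho-\omega\theta>0$. Take $P=\mathrm{diag}(c,1,\theta N^2)$. By the mean value formula, for a state difference $(\zeta,\zeta_3)$, the right side minus the left side of each of (2.10), (2.11) is at least

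$$\kappa|\zeta|^2-C|\zeta||\zeta_3|+\min\{q+L\theta,\ \rho-\omega\theta\}N^2\zeta_3^2,$$

with $\kappa>0$ and $C$ independent of $N$. So (A) holds for large $N$.

Both $(x(t),t)$ and $(-x(t),t)$ are solutions, and their second outputs coincide. The last two paragraphs of the proof of Theorem 2.2 now apply, with noise on the first output only. ◁

## 5. Concluding Remarks

Whenever (2.6) restricts the sampling period, the guarantees of [8, Theorem 2.1] can be improved up to (2.8) and no further, whatever estimator is used. The same observer structure is optimal for the class (A), which is defined without reference to any observer.

These are worst-case statements. An individual plant may allow more, and so may the class of [8, Theorem 2.2], where the output dynamics obey a two-sided bound. Theorem 2.3 establishes the existence of the gains but gives no efficient method for computing them. Such a method, and an extension to non-quadratic error measures, remain open.
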